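\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\simp}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Trading Depth for Divisibility in Integral ReLU\\ Neural Networks via Lattice Polytopes}
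\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network with integer weights needs $\lceil\log_2(n+1)\rceil$ hidden layers to compute $f_n=\max\{0,x_1,\dots,x_n\}$, but only two to compute $n!\,f_n$. We determine the number of hidden layers for every positive integer multiple $\lambda f_n$ up to one. It is $\kappa$ or $\kappa+1$, where $\kappa$ is the maximum over all primes $p$ of $\lceil\log_p(n+1)\rceil-v_p(\lambda)$, and $v_p(\lambda)$ is the exponent of $p$ in $\lambda$. If $n$ is a power of $p$, we find the exact power of $p$ that each depth requires. It follows that, for fixed $k\geq2$, the smallest common denominator of a rational network for $f_n$ with $k$ hidden layers has $\Theta(n^{1/(k-1)})$ bits. The lower bounds come from a congruence in the ring of lattice polytopes. The upper bounds come from a logarithm on the cube of monotone paths in a simplex.
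\end{abstract}

\section{Introduction}

Neural networks with rectified linear units (ReLUs) compute exactly the continuous piecewise linear functions \citep{arora}. A basic question about their expressivity is how many layers an exact representation needs when the width is unrestricted. The central test case is
\[
f_n(x)=\max\{0,x_1,\dots,x_n\}.
\]
A binary tree of pairwise maxima computes $f_n$ with $\lceil\log_2(n+1)\rceil$ hidden layers, and \citet{hbds} conjectured that no network does better. For integer weights this is true. Let $\ReLU_n^\Z(k)$ be the set of functions on $\R^n$ computed with $k$ hidden layers and integer weights.

\begin{theorem}[\citet{hhl}]\label{thm:hhl}
If $n=2^k$, then $f_n\notin\ReLU_n^\Z(k)$.
\end{theorem}

The proof is a parity argument, and its authors point out that it does not apply to $2f_n$. This limitation turned out to be real. \citet{bakaev} computed $2f_4$ with two hidden layers and integer weights. Later, \citet{brunck}, \citet{zimmermann}, and \citet{tr} showed that two hidden layers with rational weights suffice for every $f_n$. Clearing denominators gives an integral network with two hidden layers for some multiple of $f_n$.

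The depth of $\lambda f_n$ therefore depends on the integer $\lambda$, and Theorem~\ref{thm:hhl} is the case $\lambda=1$ of a more general problem. For $k\geq2$, the integers $\lambda$ with $\lambda f_n\in\ReLU^\Z_n(k)$ form a nonzero ideal. We call its positive generator $m_k(n)$ the \emph{least multiplier}. \citet{ahm} showed that a prime $p$ divides $m_k(n)$ whenever $p^k\leq n$. \citet{tr} showed that $m_2(n)$ divides $n!$, and \citet{cheng} proved $m_2(5)=2$ and $m_2(6)\in\{2,6\}$. These results place $\ln m_2(n)$ between the orders $\sqrt n$ and $n\ln n$. They do not show that $m_k(n)$ is ever divisible by the square of a prime.

\subsection{Our Results}

We extend Theorem~\ref{thm:hhl} to all multiples of $f_n$ and prove a nearly matching converse. We write $v_p(\lambda)$ for the exponent of the prime $p$ in $\lambda$.

\begin{theorem}\label{thm:main}
Let $n$, $k$, and $\lambda$ be positive integers.
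\begin{enumerate}
\item[(a)] If $\lambda f_n\in\ReLU^\Z_n(k)$, then every prime $p$ satisfies
\[
n\leq p^{\,k+v_p(\lambda)}-(p-1)^k.
\]
\item[(b)] Conversely, $\lambda f_n\in\ReLU^\Z_n(k)$ if $k\geq2$ and every prime $p$ satisfies
\[
n\leq p^{\,1+v_p(\lambda)}\,(1+p+\dots+p^{k-2})+1.
\]
\end{enumerate}
\end{theorem}

For $\lambda=1$, both conditions reduce to $n\leq2^k-1$. In general, the two bounds differ by less than a factor of $p$, which amounts to one layer.

\begin{corollary}\label{cor:depth}
Let $\kappa=\max_{p}\big(\lceil\log_p(n+1)\rceil-v_p(\lambda)\big)$, where $p$ ranges over all primes. The least number of hidden layers of an integral network for $\lambda f_n$ is $\kappa$ or $\kappa+1$.
\end{corollary}

In the same way, every exponent in the prime factorization of $m_k(n)$ is determined up to one. In many cases it is determined exactly, including the dimensions of Theorem~\ref{thm:hhl}.

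\begin{corollary}\label{cor:exact}
Let $k\geq2$, let $p$ be a prime, and let $s\geq0$ be minimal with $n\leq p^{k+s}-(p-1)^k$. Then $v_p(m_k(n))\in\{s,s+1\}$. Moreover, for all $r\geq0$,
\[
v_p\big(m_k(p^r)\big)=\max\{0,\;r-k+1\}.
\]
If $k\leq r$ and $2^{r+1}<3^k$, then $m_k(2^r)=2^{r-k+1}$.
\end{corollary}

Thus, for $n=2^r$, every layer that we remove from the binary tree costs exactly one more factor of two, all the way down to two hidden layers. For example, $m_6(256)=8$. Theorem~\ref{thm:main} also gives $m_3(n)=12$ for $20\leq n\leq25$.

Finally, we obtain the trade-off between depth and precision for rational networks. Let $D_k(n)$ be the least positive integer $D$ such that $f_n$ is computed by a network with $k$ hidden layers and weights in $\frac1D\Z$.

\begin{corollary}\label{cor:bits}
For fixed $k\geq2$ and $n\to\infty$,
\[
(1-o(1))\,(n/k)^{1/(k-1)}\;\leq\;\ln D_k(n)\;\leq\;\ln m_k(n)\;\leq\;(1+o(1))\,n^{1/(k-1)}.
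\]
Moreover, $m_2(n)$ divides $\lcm(1,2,\dots,n-2)$ for all $n\geq3$.
\end{corollary}

The two outer bounds are asymptotically within a factor $k^{1/(k-1)}\leq2$ of each other. For two hidden layers, the denominator has $\Theta(n)$ bits. This closes the gap between $\sqrt n$ and $n\ln n$ discussed by \citet{brunck}. All proofs are completed in Section~\ref{sec:final}.

\subsection{Outline of the Argument}

The function $f_n$ is the support function of the standard simplex $\Delta_n$, and both parts of the proof argue with polytopes.

For the upper bound, suppose that maxima of $a+1$ numbers are available. One more layer then gives all pyramids over Minkowski sums of simplices of dimension at most $a$. We build $\Delta_n$ from such pyramids (Proposition~\ref{prop:pyramids}). The monotone paths through the vertices of $\Delta_n$ form a cube. We attach a polyhedral chain to each cell of this cube so that concatenating paths multiplies chains. A logarithm turns this multiplicative rule into an additive one, and the pyramids over the resulting chain add up to $\Delta_n$ modulo polytopes of lower dimension. The logarithmic series stops after about $n/a$ terms. Hence its denominators divide a least common multiple rather than a factorial.

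For the lower bound, we replace the parity of volumes with a congruence in the ring spanned by the indicator functions of lattice polytopes. Modulo $p$ and modulo a power of the ideal of translations, the $p^k$-th power of every polytope built with $k$ layers equals one (Proposition~\ref{prop:frobenius}). Multiplying $f_n$ by $p$ raises $\Delta_n$ to the $p$-th power, so a factor $p$ plays the same role as a layer. A weighted count of lattice points shows when the simplex violates the congruence (Proposition~\ref{prop:simplex}).

\subsection{Between the Two Bounds}

Theorem~\ref{thm:main} does not determine $m_k(n)$ for all $n$ and $k$. For $p=2$ and $s=v_2(\lambda)$, its two thresholds are $2^{k+s}-1$ and $2^{k+s}-2^{s+1}+1$, and it leaves the values in between undecided. For odd primes the gap is wider. Part~(b) is not always tight: it gives only that $m_2(5)$ divides $6$, whereas $m_2(5)=2$. We do not know whether part~(a) is always tight; a small open instance is whether $4$ divides $m_2(7)$. We also make no attempt to bound the width of our networks or the absolute values of their weights.

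\subsection{Further Relations to Previous Work}

Obstructions at odd primes are due to \citet{ahm}, who use mixed volumes modulo $p$. Their theorem is the inequality $n<p^k$ for primes $p$ that do not divide $\lambda$. Part~(a) sharpens it and extends it to all primes. Together with the network for $6f_6$ of \citet{cheng}, part~(a) gives $m_2(6)=6$, the case left open there. The ring we use goes back to \citet{mcmullen} and \citet{pk}.

On the constructive side, \citet{bakaev} introduced subdivisions into pyramids, and \citet{ruess} extended the range of two hidden layers by exact computations. Our framework of taking cones over chains modulo lower-dimensional polytopes is that of \citet{brunck}, who use chains of parallelepipeds and fill cycles with a doubling map. \citet{cheng} studies the integral version of their construction in small dimensions and proves a degree-one-prime-at-a-time bound on its obstructions. We use one lemma from each of these two papers (Section~\ref{sec:chains}). The results of \citet{tr} are quoted from the accounts in these two papers.

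The cube of monotone paths is the one in the cobar construction of \citet{adams}, and its diagonal is that of \citet{baues}. The logarithm is the classical first Eulerian idempotent; see \citet[Section~3.2]{reutenauer}. What is new here is the use of these tools to construct networks of every depth with controlled denominators.

\section{Preliminaries}

\subsection{ReLU Neural Networks}

A network with $k$ hidden layers computes a function $T_{k+1}\circ\sigma\circ T_k\circ\dots\circ\sigma\circ T_1$, where the $T_i$ are affine maps and $\sigma$ applies $t\mapsto\max\{0,t\}$ to each coordinate. The entries of the linear parts of the $T_i$ are the \emph{weights}, and the network is \emph{integral} if they are integers. Biases are arbitrary real numbers.

The sets $\ReLU_n^\Z(k)$ are additive groups, they increase with $k$, and they are closed under integral linear substitutions of the variables. If $g\in\ReLU^\Z_n(k-1)$, then $\max\{0,g\}\in\ReLU^\Z_n(k)$.

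\subsection{Newton Polytopes and Neural Networks}

All polytopes are nonempty. A \emph{lattice polytope} has its vertices in $\Z^n$. We write $\Aff(P)$ for the affine hull of $P$ and $\Lin(P)$ for the linear space parallel to it. The \emph{support function} $h_P(x)=\max_{y\in P}y^\top x$ determines $P$ and satisfies
\[
h_{P+Q}=h_P+h_Q,\qquad h_{\conv(P\cup Q)}=\max\{h_P,h_Q\}.
\]
For $\Delta_n=\conv\{0,e_1,\dots,e_n\}$ we have $h_{\Delta_n}=f_n$.

Let $\cP_0$ consist of the lattice points. Let $\cP_k$ consist of all finite Minkowski sums of polytopes $\conv(A\cup B)$ with $A,B\in\cP_{k-1}$.

\begin{theorem}[{\citet[Theorem~8]{hhl}}]\label{thm:newton}
A positively homogeneous function lies in $\ReLU^\Z_n(k)$ if and only if it equals $h_Q-h_P$ for some $P,Q\in\cP_k$.
\end{theorem}

\subsection{Polyhedral Chains}\label{sec:chains}

Let $C_d$ be the $\Q$-vector space of \emph{polyhedral $d$-chains} in $\R^n$, as in \citet{whitney}. It is generated by the oriented $d$-dimensional rational polytopes. Reversing the orientation changes the sign, and a polytope equals the sum of the $d$-dimensional cells of any subdivision. We write $\simp{u_0,\dots,u_d}$ for an oriented simplex and $\partial$ for the boundary map.

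The \emph{product} of oriented polytopes $P$ and $Q$ is $P+Q$, oriented by $P$ followed by $Q$, if $\dim(P+Q)=\dim P+\dim Q$. Otherwise it is zero. This is the image of the chain $P\times Q$ under addition. Hence $C=\bigoplus_dC_d$ is an associative algebra with unit $1=\simp0$, and for $c\in C_i$ and $c'\in C_j$,
\[
cc'=(-1)^{ij}c'c,\qquad\partial(cc')=(\partial c)c'+(-1)^ic\,\partial c'.
\]
Multiplication by a point $\simp u$ is translation by $u$.

The \emph{cone operator} $\rho\colon C_d\to C_{d+1}$ sends $P$ to the pyramid $\conv(\{0\}\cup P)$ if $0\notin\Aff(P)$, and to zero otherwise. It is oriented so that $\rho\simp{u_0,\dots,u_d}=\simp{0,u_0,\dots,u_d}$. For $d\geq1$ we have
\begin{equation}\label{eq:cone}
\partial\rho c=c-\rho\,\partial c.
\end{equation}

Next we pass from chains to support functions. For a rational subspace $W$ of dimension $d\geq1$, let $M(W)$ be the $\Q$-span of the support functions of rational polytopes in $W$, modulo those of polytopes of dimension less than $d$. Fix an orientation of each $W$. If $P$ is an oriented polytope with $\Lin(P)=W$ and $u$ is one of its vertices, let $\cl(P)\in M(W)$ be the class of $\pm h_{P-u}$, where the sign compares the two orientations. Support functions obey inclusion--exclusion for subdivisions \citep[Lemma~2]{brunck}. We therefore obtain a linear and translation-invariant map
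\[
\cl\colon C_d\to\bigoplus_{\dim W=d}M(W).
\]
Since $h_{P+Q}=h_P+h_Q$, it vanishes on every product of two chains of positive degree.

We use the following two known results. The first says that the top differential in the complex of \citet{brunck} is injective.

\begin{lemma}[{\citet[Lemma~3]{brunck}}]\label{lem:injective}
Let $d\geq2$, and let $c\in C_d$ be supported in a rational subspace of dimension $d$. If $\cl(\partial c)=0$, then $\cl(c)=0$.
\end{lemma}

\begin{lemma}[{\citet[Lemma~3.1]{cheng}}]\label{lem:completion}
Let $P_1,\dots,P_N$ be full-dimensional lattice polytopes in $\R^n$ and let $c_1,\dots,c_N\in\Z$. Suppose that $\sum_ic_ih_{P_i}$ is a real linear combination of support functions of polytopes of dimension less than $n$. Then
\[
\sum_ic_ih_{P_i}=\ell+\sum_ic_i\sum_Qb_{i,Q}\,h_Q,
\]
where $\ell$ is an integral linear form, $Q$ ranges over the proper faces of $P_i$, and $b_{i,Q}\in\Z$.
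\end{lemma}

\subsection{Convolution}\label{sec:convolution}

Let $N$ be a differential graded coalgebra with coproduct $x\mapsto\sum x'\otimes x''$ and counit $\varepsilon$. The graded linear maps $N\to C$ form an associative differential graded algebra $\Hom(N,C)$ with unit $\varepsilon$, where
\[
(\alpha\beta)(x)=\sum(-1)^{|\beta||x'|}\alpha(x')\beta(x''),\qquad
D\alpha=\partial\circ\alpha-(-1)^{|\alpha|}\alpha\circ\partial,
\]
and $|\cdot|$ denotes the degree \citep[Section~2.1]{lv}. The chain maps are the elements of degree zero with $D\alpha=0$, so they form a subalgebra. Precomposition with a map of coalgebras is a homomorphism of algebras.

We need two examples. The first is the chain complex of a simplex with ordered vertices, with the coproduct
\[
(s_0,\dots,s_d)\mapsto\sum_{i=0}^d(s_0,\dots,s_i)\otimes(s_i,\dots,s_d).
\]
The second is the chain complex $I^{\otimes r}$ of the cube $[0,1]^r$. Here $I$ has the vertices $\mathtt0,\mathtt1$ and the edge $*$, with $\partial*=\mathtt1-\mathtt0$ and
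\[
\mathtt0\mapsto\mathtt0\otimes\mathtt0,\qquad\mathtt1\mapsto\mathtt1\otimes\mathtt1,\qquad*\mapsto\mathtt0\otimes*+*\otimes\mathtt1.
\]
Tensor products carry the usual Koszul signs. In both examples, $\varepsilon$ is one on vertices and zero on all other cells.

\section{Building the Simplex from Pyramids}\label{sec:pyramids}

This section contains the geometric part of the upper bound. Fix $a\geq1$. Let $\cS_a$ be the class of Minkowski sums of polytopes, each of which is the convex hull of at most $a+1$ lattice points. This class is closed under taking faces and under integral linear maps. Let $\cG_a$ be the additive group generated by the functions $h_P$ and $\max\{0,h_P\}$ with $P\in\cS_a$. Put
\[
L(n,a)=\lcm\{\,j\in\Z: 1\leq j\leq(n-2)/a\,\},
\]
which is one if the set is empty.

\begin{proposition}\label{prop:pyramids}
For all $n,a\geq1$, we have $L(n,a)\,f_n\in\cG_a$.
\end{proposition}

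The proof takes three steps, in which we assume $n>a$. Let $\cB\subseteq C$ be the subring generated over $\Z$ by the oriented lattice simplices of dimension at most $a$. Its elements are integer combinations of oriented members of $\cS_a$. In degrees above $a$, each generating product has at least two factors of positive degree. Hence
\begin{equation}\label{eq:thin}
\cl(b)=0\qquad\text{for all $b\in\cB$ of degree greater than $a$.}
\end{equation}
Order the vertices of $\Delta_n$, and write a $d$-dimensional face as an increasing sequence $S=(s_0,\dots,s_d)$. We write $\simp S$ for the corresponding chain and $S\setminus s_i$ for the facet opposite to $s_i$.

\subsection{A Multiplicative Family of Chains}

The boundary of a face of dimension $a+1$ lies in $\cB$. The first step extends these boundaries to a coherent family of chains in $\cB$, one for each face of positive dimension.

\begin{lemma}\label{lem:omega}
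There are chains $\Omega(S)\in\cB$ of degree $d-1$, supported in $\Lin(S)$, for all faces $S$ of dimension $d\geq1$, such that
\[
\Omega(S)=\begin{cases}1&\text{if }d=1,\\0&\text{if }2\leq d\leq a,\\ \simp{-s_0}\,\partial\simp S&\text{if }d=a+1,\end{cases}
\]
and, for all $d\geq2$,
\begin{equation}\label{eq:omega}
\partial\Omega(S)=\sum_{i=1}^{d-1}(-1)^{i-1}\Big(\Omega(S\setminus s_i)-\Omega(s_0,\dots,s_i)\,\Omega(s_i,\dots,s_d)\Big).
\end{equation}
\end{lemma}

The proof is a short computation, which we give in the appendix.

\subsection{Taking the Logarithm}

The second step removes the products from \eqref{eq:omega}. This is the only place where denominators appear.

For a face $S$ of dimension $d\geq1$, consider the cube $[0,1]^{d-1}$ with one coordinate for each inner vertex $s_1,\dots,s_{d-1}$. Its cells are the words $w\in\{\mathtt0,\mathtt1,*\}^{d-1}$, and we write $\tau_S=*\cdots*$ for the top cell. Given $w$, delete from $S$ the vertices marked $\mathtt1$ and cut the remaining sequence at the vertices marked $\mathtt0$. A cut vertex belongs to both adjacent pieces. If the pieces are $T_1,\dots,T_l$ from left to right, set
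\[
F_S(w)=\Omega(T_1)\cdots\Omega(T_l).
\]
Equation~\eqref{eq:omega} says that $\partial F_S(\tau_S)=F_S(\partial\tau_S)$. Every cell $w$ is the product of the top cells of its pieces. By the Leibniz rule, $F_S\in\Hom(I^{\otimes(d-1)},C)$ is therefore a chain map.

The chain map $G_S=F_S-\varepsilon$ vanishes on all cells of dimension less than $a$. Indeed, $F_S$ is one on vertices, and a cell of dimension between $1$ and $a-1$ has a piece $T$ with $2\leq\dim T\leq a$. The iterated coproduct distributes the dimension of a cell among the factors. Hence the convolution power $G_S^{\,j}$ vanishes on all cells of dimension less than $ja$. We can thus define
\[
\log F_S=\sum_{j\geq1}\frac{(-1)^{j-1}}{j}\,G_S^{\,j},\qquad
b_j(S)=G_S^{\,j}(\tau_S),\qquad z(S)=(\log F_S)(\tau_S).
\]
The chains $b_j(S)$ lie in $\cB$, have degree $d-1$, and are supported in $\Lin(S)$. Since $G_S^{\,j}$ is a chain map,
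\begin{equation}\label{eq:range}
b_j(S)=0\ \text{ if }ja>d-1,\qquad\partial b_j(S)=0\ \text{ if }ja=d-1.
\end{equation}

\begin{lemma}\label{lem:additive}
If $d\geq3$, then $\partial z(S)=-\sum_{i=0}^d(-1)^iz(S\setminus s_i)$.
\end{lemma}

\begin{proof}
The map $\log F_S$ is a chain map, so we have to evaluate it on the facets of the cube. Restriction to a facet is an algebra homomorphism and commutes with the logarithm. On the facet $w_i=\mathtt1$, the map $F_S$ restricts to $F_{S\setminus s_i}$. The value of $\log F_S$ on this facet is thus $z(S\setminus s_i)$.

The facet $w_i=\mathtt0$ is the product of the cubes of $S'=(s_0,\dots,s_i)$ and $S''=(s_i,\dots,s_d)$. On its cells $x\otimes y$, define
\[
\alpha(x\otimes y)=F_{S'}(x)\,\varepsilon(y),\qquad\beta(x\otimes y)=\varepsilon(x)\,F_{S''}(y).
\]
Then
\[
(\alpha\beta)(x\otimes y)=F_{S'}(x)F_{S''}(y),\qquad
(\beta\alpha)(x\otimes y)=(-1)^{|x||y|}F_{S''}(y)F_{S'}(x).
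\]
These agree because $C$ is graded commutative, and both equal the restriction of $F_S$. Since $\alpha-\varepsilon$ and $\beta-\varepsilon$ are commuting nilpotent elements, $\log(\alpha\beta)=\log\alpha+\log\beta$. The maps $\alpha$ and $\beta$ are pullbacks along the two projections, which are maps of coalgebras. So the value of $\log F_S$ on this facet is
\[
z(S')\,\varepsilon(\tau_{S''})+\varepsilon(\tau_{S'})\,z(S'').
\]
This is $z(S\setminus s_0)$ for $i=1$, it is $z(S\setminus s_d)$ for $i=d-1$, and it is zero otherwise. Adding up the facets with their signs gives
\[
\partial z(S)=\sum_{i=1}^{d-1}(-1)^{i-1}z(S\setminus s_i)-z(S\setminus s_0)-(-1)^{d-2}z(S\setminus s_d).\qedhere
\]
\end{proof}

\subsection{Taking Cones}

The last step identifies the cone over $z(S)$ with the face $S$, modulo lower dimensions.

\begin{lemma}\label{lem:cone}
If $d\geq a+1$, then $\cl(\rho z(S))=\cl\simp S$.
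\end{lemma}

\begin{proof}
We use induction on $d$. Let $c=\simp{-s_0}\simp S$, a translate of $\simp S$ that lies in $\Lin(S)$. If $d=a+1$, then \eqref{eq:range} gives $z(S)=b_1(S)=\Omega(S)=\partial c$. Since $\rho c=0$, equation~\eqref{eq:cone} yields $\rho z(S)=c$.

Now let $d\geq a+2$. By \eqref{eq:cone} and Lemma~\ref{lem:additive},
\[
\partial\big(\rho z(S)-c\big)=z(S)+\sum_{i=0}^d(-1)^i\Big(\rho z(S\setminus s_i)-\simp{-s_0}\simp{S\setminus s_i}\Big).
\]
The map $\cl$ vanishes on $z(S)$ by \eqref{eq:thin}, and on each term of the sum by induction. The chain $\rho z(S)-c$ is supported in $\Lin(S)$, so Lemma~\ref{lem:injective} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pyramids}]
We use induction on $n$. For $n\leq a$ we have $\Delta_n\in\cS_a$, and there is nothing to prove. Let $n>a$, put $m=L(n,a)$, and write $b_j=b_j(S)$ for the face $S=\Delta_n$. Lemma~\ref{lem:cone} gives
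\[
\cl\simp{\Delta_n}=\sum_{j\geq1}\frac{(-1)^{j-1}}{j}\,\cl(\rho b_j).
\]
By \eqref{eq:range}, the terms with $ja>n-1$ vanish. So does the term with $ja=n-1$ if $j\geq2$. In that case $\partial\rho b_j=b_j$ by \eqref{eq:cone} and \eqref{eq:range}, so $\cl(\rho b_j)=0$ by \eqref{eq:thin} and Lemma~\ref{lem:injective}. Every remaining index $j$ divides $m$.

Hence $m\cl\simp{\Delta_n}=\cl(\rho b)$ for some $b\in\cB$. This means that there are integers $c_i$ and full-dimensional pyramids $K_i=\conv(\{0\}\cup P_i)$ with $P_i\in\cS_a$ such that
\[
mf_n-\sum_ic_ih_{K_i}
\]
is a linear combination of support functions of polytopes of dimension less than $n$. By Lemma~\ref{lem:completion}, $mf_n$ is an integer combination of an integral linear form, of support functions of the $K_i$ and their faces, and of functions $mh_Q$ for proper faces $Q$ of $\Delta_n$.

All of these lie in $\cG_a$. Integral linear forms are support functions of lattice points. A face of $K_i$ is the origin, a face $P$ of $P_i$, or the pyramid over such a face, whose support function is $\max\{0,h_P\}$. Finally, if $Q$ has dimension $n'$ with $1\leq n'<n$, then $h_Q$ arises from $f_{n'}$ by an integral substitution and the addition of an integral linear form. As $L(n',a)$ divides $m$, induction gives $mh_Q\in\cG_a$.
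\end{proof}

\section{Using Divisibility to Bound the Depth}\label{sec:final}

We now prove the lower bound and then combine it with Proposition~\ref{prop:pyramids}.

Let $[P]$ be the indicator function of $P$, and let $\Pi$ be the additive group generated by the functions $[P]$ for all lattice polytopes $P\subseteq\R^n$. The rule $[P][Q]=[P+Q]$ makes $\Pi$ a commutative ring with unit $1=[\{0\}]$ \citep{mcmullen,pk}. This rule extends bilinearly because $[P+Q](x)$ is the Euler characteristic of $P\cap(x-Q)$. Let $\fn$ be the ideal generated by the elements $[\{u\}]-1$ with $u\in\Z^n$. Fix a prime $p$, and define
\[
\fa_k=p\,\Pi+\fn^{(p-1)^k}.
\]
These ideals satisfy $\fa_{k-1}^{\,p-1}\subseteq\fa_k$.

\subsection{A Congruence for $\cP_k$}

\begin{proposition}\label{prop:frobenius}
Every $P\in\cP_k$ satisfies $[P]^{p^k}\equiv1\pmod{\fa_k}$.
\end{proposition}

The proof rests on a quadratic relation for convex hulls.

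\begin{lemma}\label{lem:quadratic}
If $A$ and $B$ are lattice polytopes and $K=\conv(A\cup B)$, then
\[
([K]-[A])([K]-[B])=0.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
We must show that $[2K]+[A+B]=[K+A]+[K+B]$. It suffices to check that $K+A$ and $K+B$ have union $2K$ and intersection $A+B$. Both sets lie in $2K$ and contain $A+B$.

A point of $2K$ has the form $2ty+2(1-t)y'$ with $y\in A$, $y'\in B$, and $t\in[0,1]$. If $t\geq\frac12$, it equals $y+\big((2t-1)y+(2-2t)y'\big)\in A+K$. By symmetry, it lies in $B+K$ if $t\leq\frac12$. The support function of the intersection is at most $h_K+\min\{h_A,h_B\}=h_A+h_B$, so the intersection lies in $A+B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frobenius}]
We use induction on $k$. The case $k=0$ holds because $\fn\subseteq\fa_0$. The congruence is preserved by Minkowski sums. For $k\geq1$, it therefore suffices to treat $K=\conv(A\cup B)$ with $A,B\in\cP_{k-1}$.

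Put $\alpha=[A]$, $\beta=[B]$, $\gamma=[K]$, and $q=p^{k-1}$. By induction, $\alpha^q-1$ and $\beta^q-1$ lie in $\fa_{k-1}$. Hence so does $(\beta-\alpha)^q$, which is congruent to $\beta^q-\alpha^q$ modulo $p$. Lemma~\ref{lem:quadratic} gives $(\gamma-\alpha)^2=(\gamma-\alpha)(\beta-\alpha)$. Since $pq-1\geq q(p-1)$, it follows that
\[
(\gamma-\alpha)^{pq}=(\gamma-\alpha)(\beta-\alpha)^{pq-1}\in\fa_{k-1}^{\,p-1}\subseteq\fa_k.
\]
Modulo $p$, we have $\gamma^{pq}-1\equiv(\gamma-\alpha)^{pq}+(\alpha^q-1)^p$, and both terms lie in $\fa_k$.
\end{proof}

\subsection{Where the Simplex Fails}

\begin{proposition}\label{prop:simplex}
Let $q$ be a power of $p$, let $1\leq n\leq q$, and let $t$ be a positive integer not divisible by $p$. Then $[tq\Delta_n]-1\notin p\,\Pi+\fn^{\,q-n+1}$.
\end{proposition}

\begin{proof}
Put $j=q-n$, and define $\Phi\colon\Pi\to\Z$ by
\[
\Phi(\varphi)=\sum_{x\in\Z^n}\varphi(x)\binom{x_1}{j}.
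\]
Multiplying $\varphi$ by $[\{u\}]-1$ has the same effect as replacing the weight $\binom{x_1}{j}$ with its finite difference in direction $u$. The weight is a polynomial of degree $j$, so $\Phi$ vanishes on $\fn^{j+1}$. Thus $\Phi$ maps $p\,\Pi+\fn^{j+1}$ into $p\Z$.

For an integer $N\geq0$, the value $\Phi([N\Delta_n])$ is the coefficient of $y^N$ in
\[
\frac{y^j}{(1-y)^{j+1}}\cdot\frac1{(1-y)^n},
\]
which is $\binom{N+n}{n+j}=\binom{N+n}{q}$. By the theorem of \citet{lucas}, this is congruent to $\lfloor(N+n)/q\rfloor$ modulo $p$. Comparing $N=tq$ with $N=0$ gives $\Phi([tq\Delta_n]-1)\equiv t\not\equiv0\pmod p$.
\end{proof}

\subsection{Putting the Bounds Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Put $q=p^{k+v_p(\lambda)}$, and suppose that $\lambda f_n\in\ReLU^\Z_n(k)$ with $n>q-(p-1)^k$. By setting variables to zero, we may assume $n=q-(p-1)^k+1$. Then $1\leq n\leq q$ and $\fa_k=p\,\Pi+\fn^{q-n+1}$.

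Theorem~\ref{thm:newton} provides $P,Q\in\cP_k$ with $P+\lambda\Delta_n=Q$. Raise the equation $[P][\lambda\Delta_n]=[Q]$ to the power $p^k$. Proposition~\ref{prop:frobenius} gives $[p^k\lambda\Delta_n]\equiv1\pmod{\fa_k}$. Since $p^k\lambda=tq$ with $p\nmid t$, this contradicts Proposition~\ref{prop:simplex}.

(b) Suppose that $\mu f_a\in\ReLU^\Z_a(k-1)$ for a positive integer $\mu$. For $P\in\cS_a$, the function $h_P$ is a sum of maxima of at most $a+1$ integral linear forms. Hence $\mu h_P\in\ReLU^\Z_n(k-1)$, and $\mu\max\{0,h_P\}=\max\{0,\mu h_P\}\in\ReLU^\Z_n(k)$. So $\mu\,\cG_a\subseteq\ReLU_n^\Z(k)$. With $m_1(1)=1$, Proposition~\ref{prop:pyramids} shows that
\begin{equation}\label{eq:recursion}
m_k(n)\ \text{ divides }\ m_{k-1}(a)\cdot L(n,a)
\end{equation}
for $k=2$ and $a=1$, and for $k\geq3$ and all $a\geq1$.

Fix a prime $p$ and put $a_k=1+p+\dots+p^{k-1}$. We claim that, for $k\geq2$ and $s\geq0$,
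\begin{equation}\label{eq:local}
n\leq p^{s+1}a_{k-1}+1\quad\Longrightarrow\quad v_p(m_k(n))\leq s.
\end{equation}
We use induction on $k$. The prime $p$ does not divide $m_{k-1}(a_{k-1})$. For $k=2$ this is clear. For $k\geq3$ it is the case $s=0$ of the induction hypothesis, since $a_{k-1}=pa_{k-2}+1$. Moreover, $(n-2)/a_{k-1}<p^{s+1}$, so $v_p(L(n,a_{k-1}))\leq s$. Now \eqref{eq:local} follows from \eqref{eq:recursion} with $a=a_{k-1}$.

Under the hypothesis of (b), we can apply \eqref{eq:local} to every prime $p$ with $s=v_p(\lambda)$. Hence $m_k(n)$ divides $\lambda$.
\end{proof}

For the corollaries we mostly need a weaker form of \eqref{eq:local}, which follows from $a_{k-1}\geq p^{k-2}$:
\begin{equation}\label{eq:weak}
n\leq p^{k+s-1}\quad\Longrightarrow\quad v_p(m_k(n))\leq s.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
At least one hidden layer is needed because $f_n$ is not affine. If $k\geq1$ hidden layers suffice, then Theorem~\ref{thm:main}(a) gives $n+1\leq p^{k+v_p(\lambda)}$ for every $p$, so $k\geq\kappa$. Large primes show that $\kappa\geq1$. For $k=\kappa+1$, we have $n\leq p^{k+v_p(\lambda)-1}$ for every $p$. By \eqref{eq:weak}, $m_k(n)$ divides $\lambda$.
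\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Theorem~\ref{thm:main}(a) with $\lambda=m_k(n)$ gives $v_p(m_k(n))\geq s$. Since $n\leq p^{k+s}$, \eqref{eq:weak} gives $v_p(m_k(n))\leq s+1$. For $n=p^r$, part~(a) forces $k+v_p(m_k(n))>r$, and \eqref{eq:weak} gives the matching upper bound $\max\{0,r-k+1\}$. If $2^{r+1}<3^k$, then $2^r\leq1+p+\dots+p^{k-1}$ for every odd prime $p$. By \eqref{eq:local} with $s=0$, no odd prime divides $m_k(2^r)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
The statement about $m_2(n)$ is \eqref{eq:recursion} with $k=2$ and $a=1$. Dividing the output layer of an integral network by $m_k(n)$ shows that $D_k(n)\leq m_k(n)$. Conversely, take a network for $f_n$ with weights in $\frac1D\Z$. Multiply all weights by $D$ and the biases of the $i$-th layer by $D^i$. The result is an integral network for $D^{k+1}f_n$. Hence every prime factor of $m_k(n)$ divides $D_k(n)$.

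Let $\vartheta(y)=\sum_{p\leq y}\ln p$, so that $\vartheta(y)\sim y$ by the prime number theorem. We have $p^k-(p-1)^k<kp^{k-1}$. By Theorem~\ref{thm:main}(a), every prime $p\leq(n/k)^{1/(k-1)}$ therefore divides $m_k(n)$. This gives $\ln D_k(n)\geq\vartheta\big((n/k)^{1/(k-1)}\big)$.

By \eqref{eq:weak}, primes $p\geq n^{1/(k-1)}$ do not divide $m_k(n)$, and primes $p\geq n^{1/k}$ divide it at most once. Every prime power that divides $m_k(n)$ is at most $n$, because $m_k(n)$ divides $m_2(n)$. Thus
\[
\ln m_k(n)\leq\vartheta\big(n^{1/(k-1)}\big)+n^{1/k}\ln n=(1+o(1))\,n^{1/(k-1)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adams(1956)]{adams}
J.~F. Adams. On the cobar construction. \emph{Proceedings of the National Academy of Sciences}, 42:409--412, 1956.

\bibitem[Arora et~al.(2018)]{arora}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee. Understanding deep neural networks with rectified linear units. In \emph{ICLR}, 2018.

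\bibitem[Averkov et~al.(2025)]{ahm}
G.~Averkov, C.~Hojny, and M.~Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. In \emph{ICLR}, 2025. arXiv:2502.06283.

\bibitem[Bakaev et~al.(2026)]{bakaev}
E.~Bakaev, F.~Brunck, C.~Hertrich, J.~Stade, and A.~Yehudayoff. Better neural network expressivity: subdividing the simplex. In \emph{STOC}, pp.~500--507, 2026. arXiv:2505.14338.

\bibitem[Baues(1980)]{baues}
H.~J. Baues. \emph{Geometry of Loop Spaces and the Cobar Construction}. Memoirs of the American Mathematical Society 230, 1980.

\bibitem[Brunck et~al.(2026)]{brunck}
F.~Brunck, C.~Hertrich, K.~Rue{\ss}, J.~Stade, and A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

\bibitem[Cheng(2026)]{cheng}
P.~Cheng. Integral multipliers and arithmetic obstructions for two-hidden-layer ReLU maxima. arXiv:2611.27018, 2026.

\bibitem[Haase et~al.(2023)]{hhl}
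C.~Haase, C.~Hertrich, and G.~Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. In \emph{ICLR}, 2023. arXiv:2302.12553.

\bibitem[Hertrich et~al.(2021)]{hbds}
C.~Hertrich, A.~Basu, M.~Di~Summa, and M.~Skutella. Towards lower bounds on the depth of ReLU neural networks. In \emph{NeurIPS}, 2021.

\bibitem[Loday and Vallette(2012)]{lv}
J.-L. Loday and B.~Vallette. \emph{Algebraic Operads}. Springer, 2012.

\bibitem[Lucas(1878)]{lucas}
E.~Lucas. Th\'eorie des fonctions num\'eriques simplement p\'eriodiques. \emph{American Journal of Mathematics}, 1:289--321, 1878.

\bibitem[McMullen(1989)]{mcmullen}
P.~McMullen. The polytope algebra. \emph{Advances in Mathematics}, 78:76--130, 1989.

\bibitem[Pukhlikov and Khovanskii(1992)]{pk}
A.~V. Pukhlikov and A.~G. Khovanskii. Finitely additive measures of virtual polyhedra. \emph{Algebra i Analiz}, 4(2):161--185, 1992.

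\bibitem[Reutenauer(1993)]{reutenauer}
C.~Reutenauer. \emph{Free Lie Algebras}. Oxford University Press, 1993.

\bibitem[Rue{\ss} et~al.(2026)]{ruess}
K.~Rue{\ss}, G.~Averkov, F.~Brunck, M.~Grillo, C.~Hertrich, G.~Loho, J.~Stade, M.~Stargalla, M.~Sun, and M.~Winter. Shallower ReLU network representations via exact linear algebra. arXiv:2607.21651, 2026.

\bibitem[Tallavarjula and Rastegar(2026)]{tr}
Tallavarjula and Rastegar. Preprint, 2026. Reference~[10] of \citet{cheng}, who quotes the factorial bound as its Proposition~17.

\bibitem[Whitney(1957)]{whitney}
H.~Whitney. \emph{Geometric Integration Theory}. Princeton University Press, 1957.

\bibitem[Zimmermann(2026)]{zimmermann}
J.~P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.

\end{thebibliography}

\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
We work in the algebra $\Hom(N,C)$ of Section~\ref{sec:convolution}, where $N$ is the chain complex of $\Delta_n$. Define an element $E$ of degree zero by
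\[
E(S)=\simp S\ \text{ if }\dim S\leq a,\qquad E(S)=0\ \text{ otherwise.}
\]
Then $(DE)(S)=\partial E(S)-E(\partial S)$ equals $-\partial\simp S$ if $\dim S=a+1$, and it is zero for all other faces.

Write $E=E_0+E_+$, where $E_0$ is supported on the vertices and $E_+$ vanishes on them. The element $E_0$ is invertible, with $E_0^{-1}(s)=\simp{-s}$, and $E_+$ is nilpotent. Hence $E$ has the inverse
\[
E^{-1}=\sum_{j\geq0}\big(-E_0^{-1}E_+\big)^jE_0^{-1}.
\]
By this formula, $E^{-1}(s_0,\dots,s_i)$ is a signed sum of products. Each product consists of the factor $\simp{-s_i}$ and of factors $\simp{-s}\simp T$, where $T$ is a face of $(s_0,\dots,s_i)$ of dimension at most $a$ and $s$ is its first vertex. So $E^{-1}(s_0,\dots,s_i)$ lies in $\cB$ and is supported in $-s_i+\Lin(s_0,\dots,s_i)$.

Now put $\omega=-E^{-1}\,DE$, an element of degree $-1$. It vanishes on faces of dimension $d\leq a$. For $d\geq a+1$ and $i=d-a-1$, we have
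\[
\omega(S)=(-1)^i\,E^{-1}(s_0,\dots,s_i)\;\partial\simp{s_i,\dots,s_d}.
\]
Thus $\omega(S)$ lies in $\cB$, has degree $d-1$, and is supported in $\Lin(S)$. For $d=a+1$ it equals $\simp{-s_0}\,\partial\simp S$.

From $D(E^{-1})=-E^{-1}(DE)E^{-1}$ and $D^2=0$ we obtain $D\omega=\omega\,\omega$. Evaluating this equation on $S$ gives
\begin{equation}\label{eq:mc}
\partial\omega(S)=-\sum_{i=0}^d(-1)^i\omega(S\setminus s_i)+\sum_{i=2}^{d-2}(-1)^i\,\omega(s_0,\dots,s_i)\,\omega(s_i,\dots,s_d),
\end{equation}
where we used that $\omega$ vanishes on vertices and edges.

Set $\Omega(S)=1$ for $d=1$ and $\Omega(S)=\omega(S)$ for $d\geq2$. For $d=2$, both sides of \eqref{eq:omega} are zero. For $d\geq3$, the products in \eqref{eq:omega} with $i=1$ and $i=d-1$ contribute $-\omega(S\setminus s_0)$ and $-(-1)^d\omega(S\setminus s_d)$. These are the two outer terms of the first sum in \eqref{eq:mc}. All other terms of \eqref{eq:omega} and \eqref{eq:mc} agree one by one.
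\end{proof}

\end{document}
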